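# Unbiased Classification Measures and How to Turn Them into Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone binary classification measure cannot both have a constant baseline and be a distance. How close to a distance can it come? We give sharp answers in the framework of Gösgens, Zhiyanov, Tikhonov, and Prokhorenkova. First, we show that for a measure $M$ with all their other properties, $(1-M)^\alpha$ can be a metric only if $\alpha\le\log_3 2\approx 0.63$. We construct a measure attaining this exponent, whereas the Matthews coefficient attains exactly $1/2$. We also find the optimal constant in a relaxed triangle inequality and the optimal sensitivity to errors in the true labels. Second, we characterize the measures in their class that a continuous transformation turns into a metric. This settles their open problem: the Generalized Means measure $\mathrm{GM}_r$ has a strictly monotone such transformation if and only if $r\ge0$. Symmetric Balanced Accuracy has none. With $m\ge3$ classes, every continuous transformation that makes it a metric is constant on all scores up to $1-\frac1{2m}$, and this threshold is exact.

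## 1 Introduction

Classifiers are evaluated by comparing predicted labels with true labels through a *performance measure*. Two requirements on such a measure are especially natural. A *constant baseline* ensures that random guessing has the same expected score whatever the predicted class sizes. The *distance* property ensures, among other things, that small errors in the true labels cause small changes in the score.

Gösgens et al. [1] proved that no monotone binary measure meets both requirements. They introduced the Generalized Means measures $\mathrm{GM}_r$, which have all their properties except distance. This family contains the Matthews Correlation Coefficient (CC, $r=0$) and a rescaling of Symmetric Balanced Accuracy (SBA, $r=-1$). For CC, a nonlinear transformation restores the triangle inequality, since $\arccos(\mathrm{CC})$ and $\sqrt{1-\mathrm{CC}}$ are metrics. They left open whether a continuous transformation does the same for SBA or for general $\mathrm{GM}_r$. Other related research is discussed in Appendix A.

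We first determine how nonlinear the transformation must be. The results of [1] show that $(1-M)^\alpha$ can be a metric for $\alpha=1/2$ and cannot for $\alpha=1$. We prove that the boundary is $\log_3 2$. The obstruction is a triple of labelings and needs no smoothness or monotonicity. The matching construction rests on an exact formula for the sensitivity of a measure to errors in the true labels.

Then we solve the open problem, for the entire class of measures derived in [1]. The answer depends only on how the measure scores a prediction with perfect recall, and the opposite of that prediction, when positives are rare. SBA rewards perfect recall even as precision tends to zero. As a result, no continuous transformation makes it a metric while keeping its ranking of predictions. For every number of classes, we find exactly which scores have to be merged.

## 2 Measures and notation

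Except where stated otherwise, there are two classes. We identify a labeling of $n$ elements with its set of positives. For labelings $A$ and $B$, the confusion matrix has entries $c_{11}=|A\cap B|$, $c_{10}=|A\setminus B|$, $c_{01}=|B\setminus A|$, and $c_{00}=n-|A\cup B|$. A *measure* is a function $M(A,B)=M(c_{11},c_{10},c_{01},c_{00})$. We write

$$p_A=\frac{|A|}{n},\qquad v_A=p_A(1-p_A),\qquad \mathrm{Cov}(A,B)=\frac{c_{11}}n-p_Ap_B=\frac{c_{11}c_{00}-c_{10}c_{01}}{n^2}.$$

A labeling is *constant* if $v_A=0$. For non-constant $A$, the *informedness* is

$$I(A,B)=\frac{\mathrm{Cov}(A,B)}{v_A}=\frac{c_{11}}{c_{11}+c_{10}}+\frac{c_{00}}{c_{00}+c_{01}}-1\in[-1,1].\tag{1}$$

A *mean* is a symmetric function $N:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in each argument, is homogeneous of degree one, and has $N(1,1)=1$. It lies between the minimum and the maximum of its arguments. Each mean defines a measure

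$$M_N(A,B)=\frac{\mathrm{Cov}(A,B)}{N(v_A,v_B)},$$

which lies between $I(A,B)$ and $I(B,A)$. We resolve singularities as in [1]. The value is $0$ if exactly one labeling is constant. If both are constant, it is $1$ when they are equal and $-1$ otherwise.

Table 1 lists the means we use. In the binary case, $\mathrm{SBA}=(1+\mathrm{GM}_{-1})/2$. The last measure in the table is new.

**Table 1: Measures defined by means**

| Measure | $N(v,w)$ |
|---|---|
| Generalized Means ($\mathrm{GM}_r$, $r\neq0$) | $\big(\frac{v^r+w^r}{2}\big)^{1/r}$ |
| Matthews Coefficient ($\mathrm{CC}=\mathrm{GM}_0$) | $\sqrt{vw}$ |
| Limit of Generalized Means ($\mathrm{GM}_\infty$) | $\max\{v,w\}$ |
| Tilted Maximum ($\mathrm{TM}$) | $0.99\max\{v,w\}+0.01\min\{v,w\}$ |

## 3 Properties and relaxations of distance

### 3.1 Standard properties

We recall the binary versions of the properties from [1].

- *Maximal agreement:* $M(A,B)\le c_{\max}$, with equality iff $A=B$.
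- *Minimal agreement:* $M(A,B)\ge c_{\min}$, with equality iff $B=A^c$.
- *Symmetry* and *class-symmetry:* $M(A,B)=M(B,A)$ and $M(A,B)=M(A^c,B^c)$.
- *Monotonicity:* for non-constant labelings, moving a unit from an off-diagonal entry to a diagonal entry strictly increases $M$.
- *Strong monotonicity:* for non-constant labelings, raising a diagonal entry or lowering an off-diagonal entry strictly increases $M$, unless the old and new matrices are both diagonal or both have zero diagonal.
- *Constant baseline:* $\mathbb E\,M(A,B)=c_{\mathrm{base}}$ for every $A$, when $B$ is uniformly random of any given size strictly between $0$ and $n$.
- *Approximate constant baseline:* $M$ equals $c_{\mathrm{base}}$ at the expected confusion matrix of such a pair.
- *Distance:* $c_{\max}-M$ is a metric.

The constants do not depend on $n$. A measure with maximal agreement and constant baseline has $c_{\mathrm{base}}<c_{\max}$, and we normalize it so that $c_{\max}=1$ and $c_{\mathrm{base}}=0$. Only SBA is kept on its usual scale $[0,1]$.

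**Definition 1.** A measure is *good* if it has all the above properties except distance and is of the form $M(A,B)=s(p_A,p_B)\,\mathrm{Cov}(A,B)$, with singularities resolved as in Section 2.

This is the form derived in [1, Theorem 3] from smoothness and a strengthened constant baseline. We assume no regularity of $s$. For every real $r$, the measure $\mathrm{GM}_r$ is good [1, Statement 1].

### 3.2 Conversion and exponent

**Definition 2.** A function $f$ *converts* $M$ if $f\circ M$ is a metric on the labelings of $n$ elements for every $n$. The *exponent* $\alpha(M)$ is the supremum of all $\alpha>0$ such that $x\mapsto(1-x)^\alpha$ converts $M$.

The same $f$ must work for all $n$, as $\arccos$ does for CC. For a single $n$ the question is trivial, since the finitely many scores below $1$ can be mapped into $[1,2]$. A conversion keeps the ranking of predictions when $f$ is strictly decreasing.

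### 3.3 Sensitivity

Suppose a prediction $C$ is scored against an approximation $B$ of the true labeling $A$. We would like to bound the resulting error by the quality of the approximation.

**Definition 3.** The *sensitivity* $L(M)$ is the least $L$ such that, for all $n$ and all $A,B,C$,
$$|M(A,C)-M(B,C)|\le L\,\big(1-M(A,B)\big).$$
It is infinite if there is no such $L$.

Taking $C=B$ shows that $L(M)\ge1$. A symmetric measure with maximal agreement is a distance exactly when $L(M)=1$. Table 2 collects our results for particular measures.

**Table 2: How close the measures come to being distances**

| Measure | Sensitivity | Exponent | Continuous strictly decreasing conversion |
|---|---|---|---|
| $\mathrm{GM}_r$, $r<0$ (includes SBA) | $\infty$ | none | ✗ |
| CC | $\infty$ | $1/2$ | ✓ (known) |
| $\mathrm{GM}_r$, $r>0$ | $2^{1+1/r}$ | $\ge\max\{\frac12,\ 1/\log_2(1+2^{1+1/r})\}$ | ✓ |
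| TM | $200/99$ | $\log_32$ | ✓ |
| $\mathrm{GM}_\infty$ | $2$ | $\log_32$ | ✓ |
| Bound from Theorem 1 | $\ge2$ | $\le\log_32$ | |

## 4 A sharp impossibility theorem

We start with the obstruction. It uses the same triple as the impossibility proof in [1], with minimal agreement in place of monotonicity.

**Theorem 1.** *Let $M$ be any binary measure with maximal agreement, minimal agreement, and constant baseline, and let $d=1-M$. Then:*

1. *$L(M)\ge2$;*
2. *$d^\alpha$ is not a metric for any $\alpha>\log_32$;*
3. *if $d(A,C)\le K\big(d(A,B)+d(B,C)\big)$ for all $A,B,C$, then $K\ge3/2$.*

*Proof.* For $n=2$, compare a singleton with a random singleton. The baseline gives $1+c_{\min}=0$, so $c_{\min}=-1$. For $n=3$, compare a singleton with a random singleton, a singleton with a random pair, and a pair with a random singleton. This gives

$$1+2M(0,1,1,1)=0,\qquad 2M(1,0,1,1)-1=0,\qquad 2M(1,1,0,1)-1=0.$$

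So $A=\{1\}$, $B=\{1,2\}$, $C=\{2\}$ satisfy $d(A,B)=d(B,C)=1/2$ and $d(A,C)=3/2$. All three claims follow. ∎

For measures that are invariant under scaling the confusion matrix, including all good measures, the elements can be replicated. The obstruction then occurs in arbitrarily large datasets where every class contains at least a third of the elements.

We now show that all three bounds are attained. The proofs are in Appendices B and C.

**Attaining the optimal sensitivity.** For a mean $N$, let $\lambda_N=\lim_{t\downarrow0}N(1,t)\in[0,1]$.

**Theorem 2.** *For every mean $N$ we have $L(M_N)\ge2/\lambda_N$, where $2/0=\infty$. Equality holds whenever $N$ is at least the harmonic mean. In particular, $L(\mathrm{GM}_r)=2^{1+1/r}$ for $r>0$, $L(\mathrm{GM}_r)=\infty$ for $r\le0$, and $L(\mathrm{GM}_\infty)=2$.*

Thus the infimum of the sensitivity over good measures is exactly $2$. Since $\lambda_N=1$ forces $N=\max$, the only measure $M_N$ with sensitivity $2$ is $\mathrm{GM}_\infty$.

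**Attaining the optimal exponent.** A sensitivity below $3$ is enough to improve on the Matthews coefficient.

**Statement 1.** *If $L(M_N)$ is finite, then $\alpha(M_N)\ge1/\log_2(1+L(M_N))$. Hence $\alpha(\mathrm{GM}_\infty)=\log_32$. In contrast, $\alpha(\mathrm{CC})=1/2$.*

However, $\mathrm{GM}_\infty$ is not strongly monotone: for instance, $\mathrm{GM}_\infty(1,0,1,k)=1/2$ for all $k\ge1$. Tilting the maximum removes these ties without lowering the exponent.

**Statement 2.** *TM is a good measure.*

**Theorem 3.** *Let $d=1-\mathrm{TM}$. Then $d^{\log_32}$ is a metric, and $d(A,C)\le\frac32\big(d(A,B)+d(B,C)\big)$ for all $A,B,C$.*

## 5 Which measures can be converted to a distance

We now allow arbitrary continuous transformations. The proofs are in Appendix D.

### 5.1 Binary measures

An example shows what can go wrong. Let $n=10^6$ and $|A|=1000$. Let $B=A\cup\{e\}$ for some $e\notin A$, and let $C=\{e\}$. Then $\mathrm{SBA}(A,B)>0.9997$, but $\mathrm{SBA}(A,C)\approx0.50$ and $\mathrm{SBA}(B,C)\approx0.75$. Changing one true label moves $C$ from chance level halfway to a perfect score.

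The following functions detect this behavior. Since a good measure is scale-invariant, we may evaluate it on matrices with rational entries.

**Definition 4.** The *profiles* of a good measure $M$ are defined for rational $u\in(0,1]$ by
$$g_+(u)=\lim_{k\to\infty}M(u,0,1-u,k),\qquad g_-(u)=-\lim_{k\to\infty}M(0,u,k,1-u).$$
We put $\gamma_\pm=\lim_{u\downarrow0}g_\pm(u)$.

Here $g_+(u)$ is the score of a prediction with perfect recall and precision $u$ when positives are rare, and $-g_-(u)$ is the score of the opposite prediction. By strong monotonicity, the limits exist and the profiles are nondecreasing with values in $[0,1]$.

**Theorem 4.** *Let $M$ be a good measure.*

1. *If $g_+(u)=1$ for some $u<1$, then no continuous function on $[-1,1]$ converts $M$.*
2. *Otherwise, every continuous function that converts $M$ is constant on $[-\gamma_-,\gamma_+]$. Moreover, $M$ is converted by a continuous function that is strictly decreasing on both sides of this interval.*

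*In particular, $M$ has a continuous strictly decreasing conversion iff $\gamma_+=\gamma_-=0$ and $g_+(u)<1$ for all $u<1$.*

For Generalized Means, this answers the question of [1].

**Statement 3.** *The measure $\mathrm{GM}_r$ has a continuous strictly decreasing conversion iff $r\ge0$. In that case, $\frac1\pi\arccos(\mathrm{GM}_r)$ and $\sqrt{1-\mathrm{GM}_r}$ are metrics. For $r<0$, the interval in Theorem 4 is $[-2^{1/r},2^{1/r}]$. For binary SBA, it corresponds to the scores $[\frac14,\frac34]$.*

The explicit conversions for $r>0$ follow from a kernel normalization of Ah-Pine [2].

### 5.2 Multiclass measures

Consider labelings with $m$ nonempty classes $A_1,\dots,A_m$. Symmetric Balanced Accuracy, which [1] recommends in this setting, is

$$\mathrm{SBA}(A,B)=\frac1m\sum_{i=1}^m Q(A_i,B_i),\qquad Q(X,Y)=\frac12\left(\frac{|X\cap Y|}{|X|}+\frac{|X\cap Y|}{|Y|}\right).$$

**Theorem 5.** *Let $m\ge3$. Every continuous function on $[0,1]$ that converts SBA is constant on $[0,1-\frac1{2m}]$. Some such function is strictly decreasing on $[1-\frac1{2m},1]$.*

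For ImageNet, $m=1000$ and the threshold is $0.9995$. The ten models compared in [1] have SBA between $0.85$ and $0.89$. Any metric obtained continuously from SBA places all of them exactly as far from the truth as a prediction that is wrong everywhere.

## 6 Conclusion and future work

We have quantified the conflict between constant baseline and distance. With the other properties of [1] in place, the best exponent is $\log_32$, the best relaxed triangle constant is $3/2$, and the infimum of the sensitivity is $2$. We have also determined which good measures can be converted to a distance.

These results separate measures that the original properties do not distinguish. If worst-case errors in the true labels are a concern, they favor TM or $\mathrm{GM}_r$ with $r>0$. The Matthews coefficient is the boundary case, since it can be converted but has infinite sensitivity. SBA should be avoided when a distance interpretation is needed.

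Two questions remain. First, we do not know the exact exponent of $\mathrm{GM}_r$ for $0<r<\infty$. Second, one may ask for the least factor within which $1-M$ can approximate a metric on non-constant labelings, for good $M$. Theorem 1 and inequality (3) below place it between $3/2$ and $2$.

## A Related work

The closest work is [1], which builds on the analysis of clustering measures in [3]. The standard properties, the family $\mathrm{GM}_r$, and the conversion problem come from there. So does the motivation of distance by imperfect true labels, which Definition 3 makes quantitative.

Gower and Legendre [4] examine whether $1-M$ and $\sqrt{1-M}$ are metrics for many classical coefficients. Van Dongen and Enright [5] describe families of transformations that convert correlations. Gragera and Suppakitpaisarn [6] show that the Dice dissimilarity, which has no constant baseline, has relaxed triangle constant $3/2$. These papers study given coefficients. Theorems 1 and 3 optimize over all measures with given properties, and Theorems 4 and 5 cover all continuous transformations.

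Writing association coefficients as means of two asymmetric quantities is classical [7, 8], and we claim no novelty for the formula of $\mathrm{GM}_\infty$. Ah-Pine [2] showed that a positive semidefinite kernel stays positive semidefinite when divided by a power mean of positive order of its diagonal entries. We include the short argument in Appendix D.3. Lemma 3 is in the spirit of classical metrization arguments such as [9].

## B Checking the properties

*Proof of Statement 2.* Both symmetries are immediate. For fixed class sizes, TM is a multiple of $\mathrm{Cov}(A,B)$, and $\mathbb E\,c_{11}=np_Ap_B$. This gives both baseline properties.

For non-constant labelings, $I=I(A,B)$, $I'=I(B,A)$, and TM have the same sign. When they are nonzero,

$$\frac1{|\mathrm{TM}|}=\frac{0.99}{\min\{|I|,|I'|\}}+\frac{0.01}{\max\{|I|,|I'|\}}.$$

So TM strictly increases whenever one of $I,I'$ increases and the other does not decrease. It equals $\pm1$ iff $I=I'=\pm1$. Together with (1) and the convention for constant labelings, this gives maximal and minimal agreement.

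By (1), $I$ and $I'$ are built from the four fractions $c_{ii}/(c_{ii}+c_{jk})$ with $j\ne k$. Raising a diagonal entry decreases none of them, and increases one unless the matrix is diagonal. Lowering an off-diagonal entry decreases none of them, and increases one unless the diagonal is zero.

It remains to consider a lowering that makes a labeling constant. Then a diagonal entry is zero. Both off-diagonal entries were therefore positive, so the old score was negative. Unless the whole diagonal is zero, exactly one new labeling is constant and the new score is $0$. This proves strong monotonicity.

Monotonicity follows by first raising the diagonal entry and then lowering the off-diagonal one. ∎

## C Analysis of sensitivity and exponent

### C.1 An auxiliary metric

In this appendix, $\mathbb E$ is the average over the $n$ elements and $\|h\|=\mathbb E|h|$. If $\mathbb Eh=0$, then $\frac12\|h\|$ is the average of the positive part of $h$, and $|\mathbb E[h\mathbf 1_C]|\le\frac12\|h\|$ for every set $C$.

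Put $z_A=\mathbf 1_A-p_A$, so that $\mathrm{Cov}(A,C)=\mathbb E[z_A\mathbf 1_C]$. For non-constant $A,B$, define the metric

$$\rho(A,B)=\frac12\left\|\frac{z_A}{v_A}-\frac{z_B}{v_B}\right\|.$$

The function $z_A/v_A$ equals $1/p_A$ on $A$ and $-1/(1-p_A)$ elsewhere. Its norm is $2$, so $\rho\le2$.

**Lemma 1.** *For non-constant $A,B$ and any $C$:*

(a) $|I(A,C)-I(B,C)|\le\rho(A,B)$;

(b) $|\mathrm{Cov}(A,C)-\mathrm{Cov}(B,C)|\le\max\{v_A,v_B\}\,\rho(A,B)$;

(c) $\rho(A,B)\le2-I(A,B)-I(B,A)$.

*Proof.* Part (a) follows from the bound on $|\mathbb E[h\mathbf 1_C]|$.

For the rest, assume $p=p_A\le q=p_B$ and put $\beta=|B\setminus A|/n$. The functions $z_B/v_B-z_A/v_A$ and $z_B-z_A$ are positive on $B\setminus A$ and nonpositive elsewhere. Hence

$$\rho(A,B)=\frac\beta q+\frac\beta{1-p},\qquad \tfrac12\|z_B-z_A\|=\beta(1-q+p).$$

With $V=\max\{v_A,v_B\}$, we have $V/q\ge1-q$ and $V/(1-p)\ge p$. This proves (b). By (1), $1-I(A,B)\ge\beta/(1-p)$ and $1-I(B,A)\ge\beta/q$. This proves (c). ∎

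**Lemma 2.** *Let $A,B,C$ be non-constant, and put $\theta_X=v_X/N(v_X,v_C)$. Then*
$$|M_N(A,C)-M_N(B,C)|\le\max\{\theta_A,\theta_B\}\,\rho(A,B).$$

*Proof.* Assume $v_A\le v_B$. The function $N(v,v_C)$ is nondecreasing in $v$, while $N(v,v_C)/v=N(1,v_C/v)$ is nonincreasing. Therefore

$$\frac{\theta_B}{v_B}\le\frac1{N(v_A,v_C)}\le\frac{\theta_B}{v_A}.$$

So $M_N(B,C)-M_N(A,C)$ lies between

$$\theta_B\,\frac{\mathrm{Cov}(B,C)-\mathrm{Cov}(A,C)}{v_B}\qquad\text{and}\qquad\theta_B\big(I(B,C)-I(A,C)\big).$$

By Lemma 1(a) and (b), both have absolute value at most $\theta_B\,\rho(A,B)$. ∎

### C.2 Proof of Theorem 2

**Lower bound.** Let $n=2k+1$, $|A|=k$, $B=A\cup\{e\}$ with $e\notin A$, and $C=\{e\}$. Then $v_A=v_B=k(k+1)/n^2$ and $v_C=2k/n^2$. Also $\mathrm{Cov}(A,B)=k^2/n^2$ and $\mathrm{Cov}(B,C)=-\mathrm{Cov}(A,C)=k/n^2$. Thus

$$1-M_N(A,B)=\frac1{k+1},\qquad M_N(B,C)=-M_N(A,C)=\frac1{(k+1)\,N\big(1,\frac2{k+1}\big)}.\tag{2}$$

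Letting $k\to\infty$ gives $L(M_N)\ge2/\lambda_N$.

**Upper bound.** Suppose $N$ is at least the harmonic mean. For non-constant $A,B$, we claim that

$$\tfrac12\rho(A,B)\le1-M_N(A,B)\le\rho(A,B).\tag{3}$$

If $\mathrm{Cov}(A,B)\le0$, the left inequality follows from $\rho\le2$. Otherwise $M_N(A,B)\le\frac12\big(I(A,B)+I(B,A)\big)$, and it follows from Lemma 1(c). For the right inequality, Lemma 1(a) with $C=B$ and $C=A$ bounds both $1-I(A,B)$ and $1-I(B,A)$ by $\rho(A,B)$.

We may assume $\lambda_N>0$. Since $\theta_X\le1/\lambda_N$, Lemma 2 and (3) give the required bound when $A,B,C$ are non-constant.

If $A=B$, or if only $C$ is constant, the two scores are equal. If $A\ne B$ and one of them is constant, then $1-M_N(A,B)\ge1$, while any two scores differ by at most $2$. ∎

### C.3 Proofs of Statement 1 and Theorem 3

For $0<\alpha\le1$, let $\Phi(x,y)=(x^\alpha+y^\alpha)^{1/\alpha}$. On the nonnegative quadrant, $\Phi$ is symmetric, concave, and homogeneous of degree one. Given a triple of labelings, put

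$$x=1-M(A,B),\qquad y=1-M(B,C),\qquad D=1-M(A,C).$$

The triangle inequality for $(1-M)^\alpha$ says that $D\le\Phi(x,y)$. By symmetry, we may assume $x\le y$.

*Proof of Statement 1.* Let $L=L(M_N)$ and choose $\alpha$ with $2^{1/\alpha}=1+L$. Then $\Phi(0,1)=1$ and $\Phi(1,1)=1+L$. Concavity gives $\Phi(x,y)\ge y+Lx\ge D$. The claim for $\mathrm{GM}_\infty$ follows from Theorems 1 and 2.

The function $\sqrt{1-\mathrm{CC}}$ is a metric [1, 4]. Conversely, put $\eta=(2k+2)^{-1/2}$ in (2). If $(1-\mathrm{CC})^\alpha$ is a metric, then $(1+\eta)^\alpha-(1-\eta)^\alpha\le(2\eta^2)^\alpha$. As $\eta\to0$, the left side is asymptotic to $2\alpha\eta$, so $\alpha\le1/2$. ∎

*Proof of Theorem 3.* Let $M=\mathrm{TM}$, $\alpha=\log_32$, and $\varepsilon=0.01$. We have $\Phi(0,1)=1$, $\Phi(1,1)=3$, and $\Phi(\frac12,1)=2.202\ldots>\frac{11}5$. By concavity,

$$\Phi(x,y)\ge\begin{cases}\frac{12}5x+y,&x\le y/2,\\[2pt] \frac85x+\frac75y,&y/2\le x\le y.\end{cases}\tag{4}$$

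If $x\le y/2$, Theorem 2 gives $D\le y+\frac{200}{99}x\le\Phi(x,y)$. If $x>y/2$ and $y\ge\frac{10}{11}$, then $\Phi(x,y)\ge\frac{11}5y\ge2\ge D$.

In the remaining case, $y/2<x\le y<\frac{10}{11}$. Both $M(A,B)$ and $M(B,C)$ then lie in $(\frac1{11},1)$, so all three labelings are non-constant. Define

$$h_{XY}=1-\frac{\min\{v_X,v_Y\}}{\max\{v_X,v_Y\}},\qquad H=h_{AB}+h_{BC}.$$

Since $1-h_{AC}\ge(1-h_{AB})(1-h_{BC})$, we have $h_{AC}\le H$. Moreover, $N(v_X,v_Y)=(1-\varepsilon h_{XY})\max\{v_X,v_Y\}$. Hence, for any ordering of the triple, the factors $\theta$ in Lemma 2 are at most $1/(1-\varepsilon H)$. So $(1-\varepsilon H)(D-y)\le\rho(A,B)$ and $(1-\varepsilon H)(D-x)\le\rho(B,C)$. As $D\le2$, we obtain

$$D\le y+\rho(A,B)+2\varepsilon H,\qquad D\le x+\rho(B,C)+2\varepsilon H.\tag{5}$$

Unequal variances cause the loss $2\varepsilon H$, but they also improve (3). Write $\mu=M(A,B)=1-x$ and $h=h_{AB}$. In some order, $I(A,B)$ and $I(B,A)$ equal

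$$\mu(1-\varepsilon h)\qquad\text{and}\qquad\mu\,\frac{1-\varepsilon h}{1-h}\ge\mu\big(1+(1-\varepsilon)h\big).$$

Put $\kappa=(1-2\varepsilon)/11$. Since $\mu>\frac1{11}$, Lemma 1(c) gives $\rho(A,B)\le2x-\kappa h_{AB}$. In the same way, $\rho(B,C)\le2y-\kappa h_{BC}$.

Substitute these bounds into (5) and average with weights $\frac35$ and $\frac25$:

$$D\le\tfrac85x+\tfrac75y+\big(2\varepsilon-\tfrac25\kappa\big)H.$$

Here $2\varepsilon=0.02$ and $\frac25\kappa>0.035$, so (4) gives $D\le\Phi(x,y)$.

Finally, concavity and symmetry give $\Phi(x,y)\le\Phi\big(\frac{x+y}2,\frac{x+y}2\big)=\frac32(x+y)$. ∎

## D Analysis of conversions

### D.1 A criterion for conversion

In a sequence of triples $(A,B,C)$, the number of elements may vary. We suppress the sequence index.

**Lemma 3.** *Let $d$ be a bounded, nonnegative, symmetric function of two labelings that vanishes exactly when they are equal. Suppose that $d(A,B)\to0$ implies $d(A,C)-d(B,C)\to0$ for every sequence of triples. Then there is a continuous function $\varphi$, strictly increasing on $[0,\sup d]$, such that $\varphi\circ d$ is a metric for every $n$.*

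*Proof.* Let $\omega(\delta)$ be the supremum of $|d(A,C)-d(B,C)|$ over all triples with $d(A,B)\le\delta$. It is nondecreasing and tends to $0$ as $\delta\to0$. Put $t_0=\sup d$, and choose $t_{k+1}>0$ with

$$t_{k+1}\le t_k/4,\qquad t_{k+1}+\omega(t_{k+1})\le t_k.$$

Set $\varphi(0)=0$ and $\varphi(t_k)=2^{-k/2}$. Interpolate linearly, and put $\varphi=1$ beyond $t_0$. As $k$ grows by one, the length of $[t_{k+1},t_k]$ shrinks by a factor of at least $3$, while the increment of $\varphi$ shrinks by $\sqrt2$. So $\varphi$ is concave.

For $x\in(t_{k+1},t_k]$, we have

$$\varphi(x+\omega(x))\le2^{-(k-1)/2}=2\varphi(t_{k+1})\le2\varphi(x).$$

The first inequality uses $x+\omega(x)\le t_{k-1}$ if $k\ge1$, and $\varphi\le1$ if $k=0$.

Now let $x=d(A,B)\le y=d(B,C)$. The case $x=0$ is trivial. Otherwise, concavity gives

$$\varphi(d(A,C))\le\varphi(y+\omega(x))\le\varphi(y)+\varphi(x+\omega(x))-\varphi(x)\le\varphi(y)+\varphi(x).\qquad∎$$

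### D.2 Regularity of good measures

Let $M$ be good. All arguments of $s$ below are rational numbers in $(0,1)$. The two symmetries and maximal agreement give

$$s(p,c)=s(c,p)=s(1-p,1-c),\qquad s(p,p)=\frac1{p(1-p)}.$$

We will use the values

$$\begin{aligned}M(p,0,c-p,1-c)&=s(p,c)\,p(1-c)&&(p\le c),\\ M(0,p,c,1-p-c)&=-s(p,c)\,pc&&(p\le1-c).\end{aligned}\tag{6}$$

By strong monotonicity, the first value exceeds the value $0$ of the independent matrix with the same margins. Hence $s>0$.

Beyond this, we need monotonicity only in the following weak form.

**(W)** Among rational matrices with positive row and column sums, $M$ does not decrease when diagonal entries are raised and off-diagonal entries are lowered.

This follows from strong monotonicity by clearing denominators and raising the diagonal entries first.

The reflected measure $\widetilde M(A,B)=-M(A,B^c)$ has the factor $\tilde s(p,c)=s(p,1-c)$. It satisfies (W), both symmetries, and both agreement properties. Its profiles are those of $M$, interchanged.

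**Lemma 4.** *Let $\ell(p)=\log\frac p{1-p}$, and let $A,B$ be non-constant.*

(a) $s(p_A,p_B)\le2/\min\{v_A,v_B\}$.

(b) $|\log s(p,c)-\log s(q,c)|\le|\ell(p)-\ell(q)|$ *for all $p,q,c$.*

(c) *If $p_A\le p_B$, then $M(A,B)\le g_+(u)$ for $u=\min\big\{\frac{p_A}{p_B},\frac{1-p_B}{1-p_A}\big\}$.*

(d) $-g_-(t)\le M(A,B)\le g_+(t)$ *for $t=\min\{v_A/v_B,\,v_B/v_A\}$.*

*Proof.* Let $T=\{(p,c):p\le\min\{c,1-c\}\}$. Its four images under the symmetries of $s$ cover the unit square.

(a) On $T$, both formulas in (6) apply. Since $|M|\le1$, we get $s(p,c)\le1/(p\max\{c,1-c\})\le2/p$. The claim follows by symmetry.

(b) First take $(p,c),(p,c')\in T$ with $c<c'$. Applying (W) to the two kinds of matrices in (6) gives

$$s(p,c')(1-c')\le s(p,c)(1-c),\qquad s(p,c)\,c\le s(p,c')\,c'.\tag{7}$$

So $|\log s(p,c')-\log s(p,c)|\le\ell(c')-\ell(c)$.

Next take $(p,c),(q,c)\in T$ with $\tau=p/q<1$. Passing to $\widetilde M$ if necessary, assume $c\le1/2$. By (W) and the first formula in (6), $s(q,c)\ge\tau s(p,c)$.

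For the reverse bound, scale $(q,0,c-q,1-c)$ by $\tau$ and raise its last entry to obtain $(p,0,\tau c-p,1-\tau c)$. By (W),

$$s(q,c)\,q(1-c)\le s(p,\tau c)\,p(1-\tau c).$$

Since $(p,\tau c)\in T$, (7) gives $\tau s(p,\tau c)\le s(p,c)$. Hence

$$\frac{s(q,c)}{s(p,c)}\le\frac{1-\tau c}{1-c}\le2-\tau\le\frac1\tau.$$

So $|\log s(q,c)-\log s(p,c)|\le\log(q/p)\le\ell(q)-\ell(p)$.

We have shown that, in the coordinates $(\ell(p),\ell(c))$, the function $\log s$ is $1$-Lipschitz along axis-parallel segments in $T$. By symmetry, the same holds in each image of $T$. Splitting a general segment where it crosses the diagonals of the square proves (b).

(c) Write $p=p_A$ and $q=p_B$. By (W) and the symmetries,

$$M(A,B)\le M(p,0,q-p,1-q)=M(1-q,0,q-p,p).$$

After rescaling, let the last entry of either matrix tend to infinity. This bounds the value by $g_+(p/q)$ and by $g_+\big(\frac{1-q}{1-p}\big)$.

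(d) In (c), $v_A/v_B\ge p/q$ and $v_B/v_A\ge\frac{1-q}{1-p}$, so $u\le t$. This gives the upper bound. Applying it to $\widetilde M(A,B^c)=-M(A,B)$ gives the lower bound. ∎

### D.3 Proofs of Theorem 4 and Statement 3

*Proof of Theorem 4.* Any $f$ that converts $M$ has $f(1)=0$. It also has $f(0)>0$, since distinct labelings can have score $0$.

**Part 1.** If $g_+(u)=1$ for some $u<1$, then $g_+\big(\frac j{j+1}\big)=1$ for some integer $j$. Take disjoint sets $A,C$ of size $j$. Pass from $A$ to $C$ in $2j$ steps, alternately adding an element of $C$ and removing an element of $A$.

As $n\to\infty$, each step has score $M(j,0,1,n-j-1)\to1$, while $M(A,C)=-j/(n-j)\to0$. For continuous $f$, the triangle inequality yields $f(0)\le2jf(1)=0$, a contradiction.

**Part 2, necessity.** Fix rationals $u\in(0,1)$ and $t\in[0,1]$. Choose positive integers $i,j$ with $i/j=u$ and $ti$ an integer. For large $n$, take $|C|=i$, $|A|=j$, and $|A\cap C|=ti$. Obtain $B$ from $A$ by replacing $A\cap C$ with $ti$ elements outside $A\cup C$.

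For fixed class sizes, $M$ is proportional to the covariance. Hence, as $n\to\infty$,

$$\begin{aligned}M(C,A)&=\frac{tn-j}{n-j}\,M(i,0,j-i,n-j)\to t\,g_+(u),\\ M(C,B)&=\frac{-j}{n-j}\,M(i,0,j-i,n-j)\to0,\\ M(A,B)&=I(A,B)=1-\frac{ti}j-\frac{ti}{n-j}\to1-tu.\end{aligned}$$

The triangle inequality and continuity give $|f(t\,g_+(u))-f(0)|\le f(1-tu)$. Letting $u\to0$ yields $f(t\gamma_+)=f(0)$.

Now replace $A$ and $B$ by their complements. This leaves $M(A,B)$ unchanged, while $M(C,A^c)=-\widetilde M(C,A)\to-t\,g_-(u)$ and $M(C,B^c)\to0$. So $f(-t\gamma_-)=f(0)$ as well. By continuity, $f$ is constant on $J=[-\gamma_-,\gamma_+]$.

**Part 2, construction.** Let $\psi(x)$ be $x$ minus the point of $J$ nearest to $x$. This function is $1$-Lipschitz, zero on $J$, and strictly increasing on both sides of $J$. Since $\gamma_+<1$, the function $d=\psi(1)-\psi(M)$ vanishes only on equal labelings. It suffices to check the hypothesis of Lemma 3, since then $f(x)=\varphi(\psi(1)-\psi(x))$ has the required properties.

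Suppose $d(A,B)\to0$, so that $M(A,B)\to1$. Once $M(A,B)>0$, any triple containing a constant labeling has $M(A,C)=M(B,C)$. So we may assume that all labelings are non-constant.

The profile $g_+$ is nondecreasing and is below $1$ on $(0,1)$. By Lemma 4(c), both $p_A/p_B$ and $(1-p_A)/(1-p_B)$ therefore tend to $1$. Consequently,

$$v_A/v_B\to1,\qquad \ell(p_A)-\ell(p_B)\to0.$$

By Lemma 4(b), $I(A,B)/M(A,B)=s(p_A,p_A)/s(p_A,p_B)\to1$. So $I(A,B)\to1$, and likewise $I(B,A)\to1$. Lemma 1(c) gives $\rho(A,B)\to0$.

Every subsequence has a further subsequence of one of the following two types.

*Case 1: $v_C/v_A\to0$.* Then also $v_C/v_B\to0$. By Lemma 4(d), both $M(A,C)$ and $M(B,C)$ approach $J$. Their images under $\psi$ tend to $0$.

*Case 2: $v_C/v_A$ is bounded away from $0$.* Put $\theta_X=s(p_X,p_C)\,v_X$. Lemma 4(a) shows that $\theta_A$ is bounded, and Lemma 4(b) shows that $\theta_B/\theta_A\to1$. By Lemma 1(a),

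$$|M(A,C)-M(B,C)|=|\theta_AI(A,C)-\theta_BI(B,C)|\le\theta_A\,\rho(A,B)+|\theta_A-\theta_B|\to0.$$

In both cases $d(A,C)-d(B,C)\to0$, as required. ∎

*Proof of Statement 3.* For a mean $N$ of order $r$, direct substitution gives $g_\pm(u)=u/N(u,1)$. This equals $\sqrt u$ for $r=0$, and otherwise

$$g_\pm(u)=\left(\frac{1+u^{-r}}2\right)^{-1/r}.$$

So $g_+(u)<1$ for $u<1$. Moreover, $\gamma_\pm=0$ for $r\ge0$ and $\gamma_\pm=2^{1/r}$ for $r<0$. Theorem 4 gives all claims except the explicit conversions.

For $r>0$, we have

$$(v^r+w^r)^{-1/r}=\frac1{\Gamma(1+1/r)}\int_0^\infty e^{-(\xi v)^r}e^{-(\xi w)^r}\,d\xi.$$

Hence, up to a constant factor, $\mathrm{GM}_r(A,B)$ is the $L^2$ inner product of $z_A\otimes e^{-(\xi v_A)^r}$ and $z_B\otimes e^{-(\xi v_B)^r}$. For $r=0$, use the vectors $z_A/\sqrt{v_A}$. Represent the two constant labelings by opposite unit vectors in a new orthogonal direction.

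By maximal agreement, $\mathrm{GM}_r$ is then the inner product of unit vectors that are distinct for distinct labelings. The angle $\arccos(\mathrm{GM}_r)$ and the chord length $\sqrt{2(1-\mathrm{GM}_r)}$ are therefore metrics. ∎

### D.4 Proof of Theorem 5

**Necessity.** Fix rationals $w,t\in[0,1]$ and a positive integer $i$ with $ti$ an integer. Let $j\to\infty$ through integers for which $wj$ is an integer. We build $A,B,C$ on two blocks of elements.

On the first block, $A$ and $B$ coincide and have $j^2$ elements in each of the classes $1,\dots,m-1$. The labeling $C$ keeps a fraction $w$ of each class and moves the rest cyclically to the next of these classes. This uses $m-1\ge2$.

The second block has $2j$ elements. Inside it, choose $|C_m|=i$, $|A_m|=j$, and $|A_m\cap C_m|=ti$. Obtain $B_m$ from $A_m$ by replacing $A_m\cap C_m$ with $ti$ elements of the block outside $A_m\cup C_m$. Each labeling assigns the rest of this block to class $1$.

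The second block is negligible relative to class $1$. Hence

$$\mathrm{SBA}(A,B)\to1,\qquad \mathrm{SBA}(B,C)\to\frac{(m-1)w}m,\qquad \mathrm{SBA}(A,C)\to\frac{(m-1)w}m+\frac t{2m}.$$

By the triangle inequality, a continuous conversion $f$ takes equal values at the last two limits. By continuity, $f$ is constant on $[x,x+\frac1{2m}]$ for every $x\in[0,1-\frac1m]$. These intervals overlap, so $f$ is constant on $[0,1-\frac1{2m}]$.

**Construction.** Let $\psi(x)=\max\{0,\,x-1+\frac1{2m}\}$ and $d=\psi(1)-\psi(\mathrm{SBA})$. If $d(A,B)\to0$, then $Q(A_i,B_i)\to1$ for each class $i$, so $|A_i\triangle B_i|=o(|A_i|)$. After passing to a subsequence, one of two cases holds.

*Case 1: $|C_i|/|A_i|\to0$ for some $i$.* Then $Q(A_i,C_i)$ and $Q(B_i,C_i)$ are at most $\frac12+o(1)$. So both $\mathrm{SBA}(A,C)$ and $\mathrm{SBA}(B,C)$ are at most $1-\frac1{2m}+o(1)$, and their images under $\psi$ tend to $0$.

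*Case 2: all ratios $|C_i|/|A_i|$ are bounded away from $0$.* Then $|A_i\triangle B_i|=o(\min\{|A_i|,|C_i|\})$. So $Q(A_i,C_i)-Q(B_i,C_i)\to0$ for every $i$.

In both cases $d(A,C)-d(B,C)\to0$, and Lemma 3 provides the conversion. ∎
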